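# Convergence of the Extended Kalman Filter on Stiefel Manifolds for a Rotating and Diffusing Particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Figueras, Persson and Viitasaari for the extended Kalman filter on Stiefel manifolds concerns a constant particle. We treat their full model, with arbitrary rotation, diffusion coefficient $\nu$ and measurement times $t_m$. Under a regularity condition on the measurement law, their filter converges if and only if $\nu^2(t_m-t_{m-1})\to0$. For each number of columns, we verify this condition outside a compact set of dimensions and noise levels. We also prove error rates and almost sure convergence. A modified filter needs no regularity condition and converges whenever any estimator does. For equally spaced measurements it attains the optimal rate $m^{-1/4}$.

**Contents.** 1. Introduction. 2. The extended Kalman filter on Stiefel manifolds. 3. Proofs. 4. Speed of convergence. References.

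## 1. Introduction

A wireless channel with $n$ antennas and $k$ receivers is described by an $n\times k$ matrix $X_t$, which changes as the receivers move. Often only a noisy version of its orthonormal factor is available. The data then lie on a Stiefel manifold, and the task is to follow this factor over time. The case $k=1$ is the tracking of a direction on a sphere.

The measurements are non-linear, so the linear filter of Kalman [10] does not apply. Figueras, Persson and Viitasaari proposed an extended Kalman filter for this problem in [6]. Their main theorem in [7] states that the filter converges in probability when the particle neither rotates nor diffuses. No rate is given.

For a constant particle the filter is a recursive Fréchet mean. Such recursions converge when the data lie in a small geodesic ball, see Arnaudon, Dombry, Phan and Yang [1] and, on Stiefel manifolds, Chakraborty and Vemuri [3]. Zhou and Said [15] obtain rates for iterates confined near the target. Hsieh, Karimi, Krause and Mertikopoulos [8] prove saddle avoidance for a fixed objective. In our problem the data have full support, the objective moves, and the gains may be irregular and tend to zero arbitrarily slowly.

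This article removes the assumption that the particle is constant. We determine exactly which measurement schedules make the filter converge. We also bound the true error by a power of the variance that the filter reports, and give conditions for almost sure convergence.

One restriction remains. For the original filter, our convergence results require that the Fréchet function of the measurement law has a benign landscape (Definition 2.1). We prove this on all real spheres, and whenever $n+\xi^2+\xi^{-2}\ge C_k$, where $\xi$ is the noise level. The constant $C_k$ is not explicit, and we leave the other parameters open. The theorem of [7] is stated without such a condition. Its proof, however, discards the remainders in an expansion around the true state and does not show that the filter approaches that state, so we do not use it. The remark in Section 3.2 shows that the landscape matters even for a constant particle. With a linear innovation in place of the logarithm, the restriction disappears.

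Section 2 contains the model and the results, and Section 3 the proofs. Section 4 works out three sampling schemes.

## 2. The extended Kalman filter on Stiefel manifolds

### 2.1. Background

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $\beta=\dim_{\mathbb R}\mathbb K$, and put $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. In the real case "unitary" means orthogonal. We write $\mathfrak u(n)$ for the skew-Hermitian matrices over $\mathbb K$, and $G$ for a matrix whose real coordinates are independent standard normal variables. Positive constants $c,C$ may change from line to line.

The manifold $\mathrm{St}_{n,k}=\{x\in \mathrm M_{n,k}(\mathbb K):x^*x=I_k\}$ carries the canonical metric $g_c(V,W)=\langle V,(I-\frac12xx^*)W\rangle$. We assume $k<n$ when $\mathbb K=\mathbb R$, since otherwise the manifold is disconnected and the filter is undefined.

We recall some standard geometry [5]. A matrix $\Omega\in\mathfrak u(n)$ is *horizontal* at $x$ if $(I-xx^*)\Omega(I-xx^*)=0$. The geodesics from $x$ are the curves $e^{t\Omega}x$ with $\Omega$ horizontal. For such $\Omega$ and any $\Xi\in\mathfrak u(n)$ we have $g_c(\Omega x,\Xi x)=\frac12\langle\Omega,\Xi\rangle$. Moreover,
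$$\operatorname{dist}^2(x,z)=\min\{\tfrac12\|\Omega\|^2:\Omega\in\mathfrak u(n),\ e^\Omega x=z\}.$$
We call a minimizer a *minimal generator*. It is horizontal and has spectrum in $i[-\pi,\pi]$. If $x^*V=0$ and $\Theta=(V^*V)^{1/2}$, then
$$e^{Vx^*-xV^*}x=x\cos\Theta+V\,\Theta^{-1}\sin\Theta.\tag{2.1}$$
The columns of a geodesic stay in a subspace of dimension at most $2k$. For $n\ge2k$ it follows that $\operatorname{dist}(x,z)$ depends only on $x^*z$, and not on $n$.

For $X$ of full rank, write $X=pS$ with $S=(X^*X)^{1/2}$ and $p=\operatorname{pr}(X)$. Then
$$d\operatorname{pr}(X)[E]=pU+(I-pp^*)ES^{-1},\qquad SU+US=p^*E-E^*p.$$
The derivative $dS[E]=p^*E-US$ is bounded by $C\|E\|$. Differentiating once more gives
$$\|d^l\operatorname{pr}(X)\|\le C\sigma_{\min}(X)^{-l},\qquad l=1,2,\tag{2.2}$$
where $\sigma_{\min}$ is the least singular value.

The matrix $\operatorname{pr}(G)$ is uniform and independent of $(G^*G)^{1/2}$. Hence $\operatorname{pr}(Y+G)$ has the density
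$$z\mapsto e^{-\|Y\|^2/2}\,\mathbb E\exp\langle Y,z(G^*G)^{1/2}\rangle\tag{2.3}$$
with respect to the uniform law. For $Y$ in a bounded set, it is bounded above and away from zero.

Let $\xi>0$, $p\in\mathrm{St}_{n,k}$ and $Z=\operatorname{pr}(p+\xi G)$. The normalized Fréchet function is
$$F_p(x)=\tfrac12\mathbb E\big[\operatorname{dist}^2(x,Z)-\operatorname{dist}^2(p,Z)\big].$$
It satisfies $F_{Qp}(Qx)=F_p(x)$ for unitary $Q$. Up to a constant it is a Gaussian convolution in $p$, so it is real-analytic in $(p,x)$. Cut loci are null sets, so $\nabla F_p(x)=-\mathbb E\log_xZ$.

**Definition 2.1.** A critical point is *stable* if its Hessian is positive semidefinite. The triple $(n,k,\xi)$ is *regular* if $p$ is the only stable point of $F_p$ and the least eigenvalue $\lambda$ of the Hessian at $p$ is positive.

**Proposition 2.2.** *For each $k$ there is $C_k<\infty$ such that $(n,k,\xi)$ is regular whenever $n+\xi^2+\xi^{-2}\ge C_k$. If $\mathbb K=\mathbb R$ and $k=1$, every triple is regular. For fixed $k$,*
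$$\lambda\sim\frac{\arctan(\xi\sqrt{\beta n})}{\xi\sqrt{\beta n}}\qquad\text{as }n+\xi^{-2}\to\infty .$$

### 2.2. The filtering problem

Let $A\in\mathfrak u(n)$, $\nu\ge0$, $\sigma_0>0$, $\mu_0\in\mathrm{St}_{n,k}$ and $0=t_0<t_1<\cdots$. The model of [6, 7] is
$$dX_t=AX_t\,dt+\nu\,dB_t,\qquad X_0=\mu_0+\sigma_0G_0,$$
$$p_m=\operatorname{pr}(X_{t_m}),\qquad Z_m=\operatorname{pr}(p_m+\xi G_m).$$
The Brownian motion $B$ and the copies $G_0,G_1,\dots$ of $G$ are independent. Put
$$\Delta_m=t_m-t_{m-1},\qquad v_t=\sigma_0^2+\nu^2t,\qquad h_m=\nu^2\Delta_m/v_{t_{m-1}}.$$
Thus $h_m$ is the variance of an increment relative to the variance of the particle.

Let $\hat\eta(s)=s\mathcal M/(\mathcal M+s)$. Here $\mathcal M$ is the maximal scalar variance of [7], of which we use only that $\mathcal M>0$.

**Algorithm 1.** Given numbers $q_m\ge0$, start from $\mu_0$ and $s_0=\sigma_0^2$. For $m\ge1$:

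1. Predict $\bar\mu_m=e^{\Delta_mA}\mu_{m-1}$ and $\bar s_m=s_{m-1}+q_m$.
2. Compute the innovation $y_m=\log_{\bar\mu_m}Z_m$ and the gain $K_m=\bar s_m/(\bar s_m+\xi^2)$.
3. Set $\mu_m=\exp_{\bar\mu_m}(K_my_m)$, $P_m=(1-K_m)\hat\eta(\bar s_m)$ and $s_m=\hat\eta^{-1}(P_m)$.

The *original filter* of [6, 7] has $q_m=\nu^2\Delta_m$. We call the choice $q_m=h_m$ the *rescaled filter*. Both satisfy
$$h_m\le Cq_m\quad\text{for all }m.\tag{2.4}$$

We shall see that $\mathbb E\operatorname{pr}(p+\xi G)=\varrho p$ for a constant $\varrho=\varrho(n,k,\xi)>0$. The *linear innovation*, which may be used in step 2, is
$$y_m=\varrho^{-1}\big(Z_m-\bar\mu_mZ_m^*\bar\mu_m\big).\tag{2.5}$$

**Theorem 2.3.** *Let $A$, $\nu$ and $(t_m)$ be arbitrary and assume (2.4). If $(n,k,\xi)$ is regular, Algorithm 1 has the following properties.*

*(i) $\operatorname{dist}(\mu_m,p_m)\to0$ in probability if and only if $q_m\to0$. In that case $P_m\to0$.*

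*(ii) If $q_m\to0$, then $\varkappa:=1-\liminf \xi^2q_m/P_m^2$ lies in $[0,1]$, and*
$$\operatorname{dist}(\mu_m,p_m)=O_{\mathbb P}(P_m^{\gamma})\qquad\text{for all }\gamma\in(0,\tfrac12]\text{ with }\gamma\varkappa<\lambda .$$

*(iii) Suppose $q_m=O(m^{-a})$ and $t_m=O(m^b)$ for some $a,b>0$. If $\nu^2t_m$ is bounded or $\beta(n-k+1)\ge3$, then $\operatorname{dist}(\mu_m,p_m)\to0$ almost surely.*

*The "only if" in (i) holds without regularity. With the innovation (2.5), the "if" in (i), statement (ii) with $\gamma=\frac12$, and statement (iii) hold for every $(n,k,\xi)$.*

The setting of [7] is $A=0$, $\nu=0$, $q_m=0$. The next proposition shows the limits of what can be achieved.

**Proposition 2.4.** *Let $(n,k,\xi)$ be arbitrary, and let $\hat p_m$ be any estimator based on $Z_1,\dots,Z_m$.*

*(a) If $h_m\not\to0$, then $\operatorname{dist}(\hat p_m,p_m)$ does not tend to zero in probability.*

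*(b) If $h_m\sim cm^{-a}$ with $0<a<2$, then $\operatorname{dist}(\hat p_m,p_m)$ is not $o_{\mathbb P}(h_m^{1/4})$.*

*(c) Let $\beta(n-k+1)=2$, $\nu>0$, $t_m=m^b$ with $b>0$, and $q_m\to0$. With either innovation, almost surely $\operatorname{dist}(\mu_m,p_m)\not\to0$.*

So, for all parameters, a consistent estimator exists exactly when $h_m\to0$. The rescaled filter with the linear innovation is then such an estimator.

## 3. Proofs

### 3.1. Proof of Proposition 2.2

Fix $x=I_{n,k}$ and put
$$\phi=\tfrac12\operatorname{dist}^2(x,\cdot),\qquad u(y)=\mathbb E\phi(\operatorname{pr}(y+\xi G)),\qquad \ell(y)=-\langle x,y\rangle .$$
Since $F_p(Qx)=u(Q^*p)-u(x)$, we may study $u$ in place of $F_p$, with $x$ in place of $p$. We begin with three observations.

First, $u$ is invariant under complex conjugation and under the maps $y\mapsto QyR^*$ with $Q,R$ unitary and $QxR^*=x$. The only matrices fixed by all these maps are the real multiples of $x$. So $x$ is critical for $u$.

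Second, the critical points of $\ell$ are the points $xD$ with $D=D^*=D^{-1}$. If $Da=-a$ for a unit vector $a$, rotate $xa$ towards a vector orthogonal to $x$, or towards $ixa$ in the complex case. This gives a negative second derivative. So $x$ is the only stable point of $\ell$. The Hessian there is $V\mapsto\|V\|^2$, with eigenvalue $1$ on $\{x^*V=0\}$ and $2$ on $x\,\mathfrak u(k)$.

Third, suppose that functions critical at $x$ converge in $C^2$ near $x$, and that the limit has a positive definite Hessian at $x$. Then eventually their Hessians at $x$ are positive definite, and they have no other critical point in a fixed neighbourhood. Regularity follows if their stable points tend to $x$. This is automatic when they converge in $C^2$ on the whole manifold to a positive multiple of $\ell$.

It suffices to prove the assertions along a subsequence of any sequence $(n_j,\xi_j)$ with $n_j+\xi_j^2+\xi_j^{-2}\to\infty$.

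**Step 1: $n$ fixed and $\xi_j\to\infty$.** The function $\bar u(Y)=\mathbb E\phi(\operatorname{pr}(Y+G))$ is smooth and $u_j(y)=\bar u(y/\xi_j)$. Hence $\xi_j(u_j-\bar u(0))\to\langle\nabla\bar u(0),\cdot\rangle$ in $C^2$. By symmetry the limit is a real multiple of $\ell$. As $\nabla\bar u(0)=\mathbb E[\phi(\operatorname{pr}G)G]$, the multiple has the sign of $\int\phi\,\ell$.

The Laplacian is the sum of the second derivatives along $e^{t\Xi_i}$, where $(\Xi_i)$ is an orthonormal basis of $\mathfrak u(n)$ for $\frac12\langle\cdot,\cdot\rangle$. The matrix $\sum\Xi_i^2$ is a negative scalar, so $\ell$ is an eigenfunction with negative eigenvalue. Thus $\int\phi\,\ell$ has the sign of $\int g_c(\nabla\phi,\nabla\ell)$.

At $e^\Omega x$, with $\Omega$ minimal, the last integrand is $-\langle x,\Omega e^\Omega x\rangle$ almost everywhere. The Hermitian part of $-\Omega e^\Omega$ has eigenvalues $\theta\sin\theta$ with $|\theta|\le\pi$. So the integrand is non-negative, and it is positive in a punctured neighbourhood of $x$. The multiple is therefore positive.

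**Step 2: reduction of the other cases.** Suppose $n_j\to\infty$. The unitary maps fixing $x$ preserve $u_j$. They can move any point, and any tangent vector at $x$, into the first $2k$ rows. So we may restrict $u_j$ to $\mathrm{St}_{N,k}$ with $N=2k$. Put
$$\alpha_j=\arctan(\xi_j\sqrt{\beta n_j}),\qquad \delta_j=\xi_j\cos\alpha_j\to0,$$
and assume $\alpha_j\to\alpha\in[0,\pi/2]$.

Split $G$ into its first $2k$ rows $G'$ and the rest $G''$. Replacing $G''$ by the $k\times k$ matrix $(G''^*G'')^{1/2}$ does not change $x^*\operatorname{pr}(y+\xi_jG)$. We may therefore compute distances in $\mathrm{St}_{3k,k}$. Write $I_{3k}=(x\ w'\ w)$ in blocks of $k$ columns, pad smaller matrices with zeros, and set $\psi=\phi\circ\operatorname{pr}$. Then
$$u_j(y)=\mathbb E\,\psi\big(z_j(y)+\delta_j\Gamma_j\big),\qquad z_j(y)=y\cos\alpha_j+w\sin\alpha_j,\tag{3.1}$$
where $\Gamma_j=G'+wT_j$ and $T_j=(G''^*G'')^{1/2}-\sqrt{\beta n_j}\,I$.

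We have $\|T_j\|\le\|G''^*G''-\beta n_jI\|/\sqrt{\beta n_j}$, and $G''^*G''$ is a sum of $n_j-2k$ independent copies of a matrix with mean $\beta I$. So every moment of $\Gamma_j$ is bounded in $j$. We may assume that $\Gamma_j\to\Gamma$ in law.

In the remaining case $n$ is fixed and $\xi_j\to0$. Then (3.1) holds on $\mathrm{St}_{n,k}$ with $N=n$, $z_j(y)=y$, $\delta_j=\xi_j$ and $\Gamma_j=G'=G$, and we set $\alpha=0$.

In both cases, if $\psi$ is smooth near $z$ and $z_j\to z$, then
$$\mathbb E\psi(z_j+Y+\delta_j\Gamma_j)\to\psi(z+Y)\quad\text{in }C^2\text{ for }Y\in\mathrm M_{N,k}\text{ near }0.\tag{3.2}$$
To see this, split $\psi$ into a smooth compactly supported part and a bounded part vanishing near $z$. Dominated convergence handles the first. For the second, move the derivatives onto the density of $G'$. This gives the bound $C\delta_j^{-2}\mathbb E[1+\|\Gamma_j\|^2;\|\Gamma_j\|\ge c/\delta_j]\to0$.

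**Step 3: the limiting Hessian.** For fixed $n$, the function $\phi$ is smooth near $x$ with identity Hessian. Otherwise put $J=wx^*-xw^*$ and $z_\alpha=e^{\alpha J}x$.

The Grassmann distance between the spans of $x$ and $w$ is $\sqrt k\,\pi/2$. This equals the length of the geodesic generated by $\frac\pi2J$. The projection of $e^{t\Omega}x$ to the Grassmannian has speed $\|(I-xx^*)\Omega x\|$. Hence every minimal generator from $x$ to $w$ has $x^*\Omega x=0$, and (2.1) forces $\Omega=\frac\pi2J$. So $\alpha J$ is the unique minimal generator from $x$ to $z_\alpha$.

Let $\dot\Omega$ be horizontal with $\dot\Omega x=xU+wB+w'B'$, and put $\varsigma=\sin\alpha/\alpha$. The derivative $\int_0^1e^{(1-t)\alpha J}\dot\Omega e^{t\alpha J}x\,dt$ of the exponential map equals
$$x\Big[\tfrac{\varsigma+\cos\alpha}2U-\tfrac{\sin\alpha}2(B+B^*)\Big]+w\Big[\tfrac{\sin\alpha}2U+\tfrac\varsigma2(B-B^*)+\tfrac{\cos\alpha}2(B+B^*)\Big]+\varsigma w'B'.\tag{3.3}$$
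Since $U^*=-U$, this map is injective. Thus $z_\alpha$ is not a cut point, and $\psi$ is smooth near it.

For $\Xi\in\mathfrak u(2k)$, the second derivative of $\phi(e^{t\Xi}z_\alpha)$ at $0$ is $g_c(\dot\Omega x,\Xi x)$, where $\dot\Omega$ makes (3.3) equal to $\Xi x\cos\alpha$. Reading off $U$ and $B'$, we find the Hessian of $y\mapsto\phi(y\cos\alpha+w\sin\alpha)$ at $x$. It has eigenvalue $\lambda_0=\alpha\cot\alpha$ on $\{x^*V=0\}$, and $2\lambda_0/(1+\lambda_0)\ge\lambda_0$ on $x\,\mathfrak u(k)$.

If $\alpha=\pi/2$, apply (3.2) at $w$. After subtracting constants, $u_j/\cos\alpha_j$ converges in $C^2$ to $y\mapsto d\psi(w)[y]=\frac\pi2\ell(y)$. This gives regularity and $\lambda\sim\frac\pi2\cos\alpha_j\sim\alpha_j\cot\alpha_j$.

If $\alpha<\pi/2$, then (3.2) gives $C^2$ convergence near $x$ and $\lambda\to\alpha\cot\alpha>0$. It remains to show that if $y_j$ is stable for $u_j$ and $y_j\to y$, then $y=x$.

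**Step 4: the minimal generators at stable points.** Write $z_j=z_j(y_j)\to z$. The squared distance is Lipschitz and semiconcave, so $\psi$ has these properties near $z$. Along a subsequence, the functions
$$\chi_j(Y)=\delta_j^{-1}\big(\psi(z_j+\delta_jY)-\psi(z_j)\big)$$
therefore converge locally uniformly to a concave function $\chi$. Also $|\chi_j(Y)|\le C\|Y\|$.

For $Y\in\mathrm M_{N,k}$ put $\bar\chi_j(Y)=\mathbb E\chi_j(Y+\Gamma_j)$ and $\bar\chi(Y)=\mathbb E\chi(Y+\Gamma)$. Differentiating the density of $G'$ shows that all derivatives of $\bar\chi_j$ at $0$ converge to those of $\bar\chi$.

Fix $\Xi\in\mathfrak u(N)$ and put $E=\Xi z$. We have
$$u_j(e^{t\Xi}y_j)=\psi(z_j)+\delta_j\bar\chi_j\big((e^{t\Xi}-I)z_j/\delta_j\big).$$
Stability of $y_j$ gives, in the limit, $d\bar\chi(0)[E]=0$ and $d^2\bar\chi(0)[E,E]\ge0$.

The latter quantity averages the non-positive second derivatives of $\chi$ on lines parallel to $E$, with strictly positive weights on each line. So $\chi$ is affine on one such line. A finite concave function with this property is affine, with the same slope, on all parallel lines. That slope is $d\bar\chi(0)[E]=0$. Thus $\chi(\cdot\pm E)=\chi$.

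Let $\Omega_j$ be a measurable choice of minimal generator from $x$ to $\tilde Z_j=\operatorname{pr}(z_j+\delta_j\Gamma_j)$. Let $\mathcal E(\Omega,t)$ be the energy $\frac12\int_0^1 g_c(\dot\gamma,\dot\gamma)\,dr$ of the curve
$$\gamma(r)=e^{r\Omega}e^{-tf(r)\Xi}x,\qquad f(r)=\cos(\pi r/2).$$
The function $\mathcal E$ is smooth. By the first variation formula,
$$\phi(e^{t\Xi}\tilde Z_j)\le\mathcal E(\Omega_j,t)=\phi(\tilde Z_j)+\tfrac t2\langle\Omega_j,\Xi\rangle+O(t^2).\tag{3.4}$$
Taking $t=\pm\delta_j$ yields
$$\pm\tfrac12\langle\Omega_j,\Xi\rangle\ge\chi_j(\Gamma_j\pm E+o_{\mathbb P}(1))-\chi_j(\Gamma_j)-C\delta_j=o_{\mathbb P}(1).$$

Let $\mathcal O$ be the set of minimal generators from $x$ to $z$ that are orthogonal to $\mathfrak u(N)$. By compactness, $\mathcal O$ is non-empty and the distance from $\Omega_j$ to $\mathcal O$ tends to zero in probability. For fixed $n$ we have $\mathcal O=\{0\}$, so $y=x$.

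**Step 5: the second variation.** Let $n_j\to\infty$. Each $\Omega\in\mathcal O$ has the form $Vx^*-xV^*$ with $V=wB$. By (2.1), $y\cos\alpha=x\cos\Theta$. Hence $y=xD$ with $D=D^*=D^{-1}$.

Suppose $Da=-a$ for a unit vector $a$. Then $\Theta a=\theta a$ with $\theta=\pi-\alpha>\pi/2$, for every $\Omega\in\mathcal O$. Choose $\Xi=(w'a)(xa)^*-(xa)(w'a)^*$. For $a'\perp a$, the vector $\gamma(r)a'$ does not depend on $t$. It is orthogonal to the orthonormal vectors $xa$, $Va/\theta$ and $w'a$. Furthermore,
$$\gamma(r)a=\cos(tf)\big(xa\cos r\theta+\theta^{-1}Va\sin r\theta\big)-\sin(tf)\,w'a .$$
Hence $\gamma^*\dot\gamma=0$ and
$$\partial_t^2\mathcal E(\Omega,0)=\int_0^1(f'^2-\theta^2f^2)\,dr=\tfrac12\big(\tfrac{\pi^2}4-\theta^2\big)<0 .$$
So $\mathbb E\,\partial_t^2\mathcal E(\Omega_j,0)<0$ for large $j$. By (3.4) and the unitary invariance of $G'$, we have $u_j(e^{t\Xi}y_j)\le\mathbb E\,\mathcal E(\Omega_j,t)$, with equality at $t=0$. This contradicts stability. Hence $y=x$.

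**Step 6: real spheres.** Here $F_p(x)=F(r)$ with $r=\operatorname{dist}(x,p)$. Let $e$ be the unit tangent at $x$ pointing towards $p$. Then $\langle\log_x\operatorname{pr}Y,e\rangle=\omega(Y)\langle Y,e\rangle$, where $\omega(Y)\ge1/\|Y\|$ is even in $\langle Y,e\rangle$. Put $Y=p-e\sin r+\xi G$. A Gaussian shift and symmetrization give
$$F'(r)=\exp\Big(-\frac{\sin^2r}{2\xi^2}\Big)\,\mathbb E\Big[\omega(Y)\langle Y,e\rangle\sinh\frac{\langle Y,e\rangle\sin r}{\xi^2}\Big]\ge c\sin r .$$
So $\pm p$ are the only critical points, with $F''(0)\ge c$ and $F''(\pi)\le-c$. ∎

### 3.2. Proof of Theorem 2.3

Multiply $X_t$ by $e^{-tA}$, and $\mu_m,Z_m$ by $e^{-t_mA}$. These isometries commute with $\operatorname{pr}$ and preserve the laws of the noises. We therefore take $A=0$ from now on.

If $\sigma_{\min}(X)\le r$, some column of $X$ is within $r\sqrt k$ of the span of the others. Conditioning on those other columns gives
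$$\mathbb P\big(\sigma_{\min}(X_t)\le r\sqrt{v_t}\big)\le Cr^{\beta(n-k+1)}.\tag{3.5}$$
The exponent is always at least $2$.

Let $\mathcal F_m$ be generated by the whole path $X$ and by $Z_1,\dots,Z_m$. Then $y_m=-\nabla F_{p_m}(\mu_{m-1})+\zeta_m$, where the $\zeta_m$ are bounded martingale differences. Their conditional covariances are at least $cI$. This follows from (2.3), since $z\mapsto\log_xz$ is a local diffeomorphism at $x$. For smooth $\chi$,
$$\chi(\mu_m)=\chi(\mu_{m-1})+K_m\,d\chi\big[-\nabla F_{p_m}(\mu_{m-1})+\zeta_m\big]+O(K_m^2).\tag{3.6}$$

We need three lemmas, in all of which $q_m\to0$. Put $\tau_m=\sum_{j\le m}K_j$.

**Lemma 3.1.** *We have $P_m\sim s_m\sim\xi^2K_m\to0$, $\tau_m\to\infty$, and*
$$s_m-s_{m-1}=q_m-(1+o(1))K_ms_m .\tag{3.7}$$
*Moreover $\varkappa=\limsup\,(s_{m-1}-s_m)/(K_ms_m)\in[0,1]$. Let $0<a<2$. If $q_m=O(m^{-a})$, then $K_m=O(m^{-a/2})$. If $q_m\sim c_0m^{-a}$ with $c_0>0$, then $P_m\sim\xi\sqrt{q_m}$ and $\varkappa=0$.*

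*Proof.* Since $1/\hat\eta(s)=1/s+1/\mathcal M$, the algorithm gives
$$\frac1{s_m}=\frac1{\bar s_m}+\frac1{\xi^2}+\frac{\bar s_m}{\xi^2\mathcal M}.\tag{3.8}$$
So $s=\limsup s_m$ is finite and satisfies $s\le s\xi^2/(s+\xi^2)$, which forces $s=0$. The equivalences and (3.7) now follow from (3.8).

For large $m$, (3.7) gives $s_{m-1}\le(1+2K_m)s_m$. As $s_m\to0$, this forces $\tau_m\to\infty$. The formula for $\varkappa$ also follows from (3.7), and $\varkappa\ge0$ because $s_m$ decreases infinitely often.

Let $q_m\sim c_0m^{-a}$, and put $w_m=\xi\sqrt{c_0}\,m^{-a/2}$ and $r_m=s_m/w_m$. Then
$$r_m-r_{m-1}=\xi^{-2}w_m\big(1-r_m^2+o(1+r_m^2)\big).$$
Fix $\delta>0$. For large $m$, the inequality $r_m>1+\delta$ implies $r_{m-1}\ge r_m+cw_m$. Likewise $r_m<1-\delta$ implies $r_{m-1}\le r_m-cw_m$. Iterating backwards and using $\sum w_m=\infty$ shows that $r_m\to1$. If only $q_m\le c_0m^{-a}$, the first implication still gives $\limsup r_m\le1$. ∎

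Fix $L\ge1$. An integer interval $[N,N']$ with $N<N'$ is an *$\epsilon$-window* if
$$K_j\le2\epsilon\quad(N<j\le N'),\qquad \tau_{N'}-\tau_N\le L\log(1/\epsilon)+1 .$$
It is *full* if also $K_{N+1}=\epsilon$ and $\tau_{N'}-\tau_N\ge L\log(1/\epsilon)$. Put $\rho=\epsilon^{1/8}$. The window is *calm* if
$$\sigma_{\min}(X_{t_N})\ge\rho\sqrt{v_{t_N}},\qquad\sup_{t_N\le t\le t_{N'}}\|X_t-X_{t_N}\|\le\epsilon^{1/3}\sqrt{v_{t_N}}.\tag{3.9}$$
Within a window we write $F=F_{p_N}$ and $g_j=|\nabla F(\mu_{j-1})|$. Unmarked sums run over $N<j\le N'$.

We use the Łojasiewicz inequality [11] in the following form. An analytic function $F$ on a compact manifold has a finite set $\mathcal V$ of critical values, and $|\nabla F|\ge c\operatorname{dist}(F,\mathcal V)^\vartheta$ for some $\vartheta\in(0,1)$. For its use with stochastic gradients, see Tadić [14].

**Lemma 3.2.** *For small $\epsilon$, every $\epsilon$-window has the following properties.*

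*(a) We have $v_{t_{N'}}/v_{t_N}=1+O(\epsilon\log(1/\epsilon))$. The two conditions in (3.9) fail with probabilities at most $C\rho^2$ and $\exp(-\epsilon^{-1/4})$, respectively. On a calm window, $\operatorname{dist}(p_j,p_N)\le\epsilon^{1/5}$.*

*(b) On a calm window, with probability at least $1-\exp(-\epsilon^{-1/4})$ given $\mathcal F_N$, all $m\in[N,N']$ satisfy*
$$F(\mu_m)=F(\mu_N)-\sum_{N<j\le m}K_jg_j^2+O(\rho),\qquad\operatorname{dist}(\mu_m,\mu_N)\le C\sum K_jg_j+C\rho.\tag{3.10}$$

*(c) For each $r>0$ there is $\omega>0$ such that, for small $\epsilon$, (3.10) and $\max_m\operatorname{dist}(\mu_m,\mu_N)\ge r$ imply $\sum K_jg_j^2\ge\omega$.*

*Proof.* (a) By (2.4) and (3.7),
$$\sum h_j\le C\Big(s_{N'}+\sum K_js_j\Big)\le C\epsilon\log(1/\epsilon).$$
Also $v_{t_{N'}}/v_{t_N}=\prod(1+h_j)$. The probability bounds follow from (3.5) and the Gaussian tail of the Brownian maximum. On a calm window, (2.2) gives $\operatorname{dist}(p_j,p_N)\le C\epsilon^{1/3}/\rho\le\epsilon^{1/5}$.

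(b) Sum (3.6), once for $\chi=F$ and once for the inclusion into $\mathrm M_{n,k}$. Replacing $F_{p_j}$ by $F$ costs $O(\epsilon^{1/5}\log(1/\epsilon))$. Since $\sum K_j^2=O(\epsilon\log(1/\epsilon))$, the maximal Azuma inequality bounds the martingale terms by $\rho$ with the stated probability.

(c) The sequence $U_m=F(\mu_N)-\sum_{N<j\le m}K_jg_j^2$ is non-increasing. Let $0<z\le1$. If $g_j\le z$, then $[U_j,U_{j-1}]$ lies within $C(z^{1/\vartheta}+\rho)$ of $\mathcal V$. These intervals have disjoint interiors, so
$$\sum_{g_j\le z}K_jg_j^2\le C(z^{1/\vartheta}+\rho).$$
Apply this to the dyadic ranges of $g_j$ between $\sqrt\rho$ and $z$, and treat $g_j>z$ and $g_j\le\sqrt\rho$ directly. We obtain
$$\sum K_jg_j\le z^{-1}\sum K_jg_j^2+Cz^{1/\vartheta-1}+C\sqrt\rho\,\log(1/\epsilon).$$
By (3.10), the left side is at least $cr$. Choose $z$ small, and then $\epsilon$ small. ∎

The next lemma moves the filter away from saddle points. We compare two runs of the filter, which cancels the motion of the saddle. The idea of comparing two trajectories is taken from Jin et al. [9]. The division of the escape into two stages follows Pemantle [12].

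**Lemma 3.3.** *Let $(n,k,\xi)$ be regular and $\delta>0$. There are $L,r,\pi_0>0$ such that, for small $\epsilon$, on every full calm $\epsilon$-window with $F(\mu_N)\ge\delta$,*
$$\mathbb P\Big(\max_{N\le m\le N'}\operatorname{dist}(\mu_m,\mu_N)\ge r\,\Big|\,\mathcal F_N\Big)\ge\pi_0 .$$

*Proof.* Condition on $\mathcal F_N$. By invariance we may fix $p_N$. The conclusion persists when $L$ increases or $r,\pi_0$ decrease. By compactness it therefore suffices to fix $x_*\ne p_N$, start in the ball $B(x_*,r)$, and bound from below the probability of leaving $B(x_*,2r)$.

If $x_*$ is not critical, then $|\nabla F|\ge c$ on this ball for small $r$. Staying in it contradicts (3.10), since $F$ is bounded.

If $x_*$ is critical, then $J=-\operatorname{Hess}F(x_*)$ has a positive eigenvalue. Run two copies of the filter from $\mu_N$, with the same particle and independent measurements. Let $D_j$ be their difference in normal coordinates at $x_*$. While both are in $B(x_*,2r)$, (3.6) gives
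$$D_j=(I+K_jJ_j)D_{j-1}+K_j\zeta_j'+O(K_j^2),\qquad D_N=0 .$$
Here $J_j$ is predictable and $\|J_j-J\|\le C(r+\epsilon^{1/5})$. The $\zeta_j'$ are bounded martingale differences with conditional covariance at least $cI$.

After an exit, continue the recursion with $J_j=J$, no remainder, and independent uniform unit vectors $\zeta_j'$. Take $4r<1$. It suffices to show that $|D_j|$ reaches $1$ with probability bounded below. On that event one of the two identically distributed copies has left the ball.

Split $D=D^++D^-$ along the positive and non-positive spectrum of $J$. Let $\kappa$ be the least positive eigenvalue, and put
$$\mathcal Q(D)=|D^+|^2-4\theta^2|D^-|^2,\qquad\Lambda(D)=|D^+|-\theta|D^-|.$$
Fix $\theta>0$ so small that $\mathcal Q(\zeta_j')$ has conditional mean at least $c$. For small $r$ and $\epsilon$,
$$\begin{aligned}\mathcal Q((I+K_jJ_j)D)&\ge(1+\kappa K_j)\mathcal Q(D)+cK_j|D|^2,\\ \Lambda((I+K_jJ_j)D)&\ge(1+\tfrac\kappa2K_j)\Lambda(D).\end{aligned}\tag{3.11}$$
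Indeed, for $J_j=J$ these hold with a surplus of order $K_j|D|^2$ and $K_j|D|$, which absorbs the perturbation. Let $m_0=N$, and let $m_i$ be the first index with $\tau_{m_i}-\tau_{m_{i-1}}\ge1$.

*First stage.* The remainder changes $\mathcal Q(D_j)$ by at most $CK_j^2(|D_{j-1}|+K_j)$. This is at most $cK_j|D_{j-1}|^2+C'K_j^3$, with $c$ as in (3.11). Hence
$$\mathbb E\mathcal Q(D_j)\ge(1+\kappa K_j)\,\mathbb E\mathcal Q(D_{j-1})+cK_j^2 .$$
By (3.7), $K_j\ge c\epsilon$ for $N<j\le m_1$. So $\mathbb E\mathcal Q(D_{m_l})\ge c(1+\kappa)^l\epsilon$ for $l\ge1$. The Burkholder and Gronwall inequalities give $\mathbb E|D_{m_l}|^4\le C_l\epsilon^2$.

Given $R$, choose $l$ with $c(1+\kappa)^l\ge8R^2$. By Cauchy–Schwarz, $\mathcal Q(D_{m_l})\ge4R^2\epsilon$ with probability at least some $\pi_1>0$ independent of $\epsilon$. On this event $\Lambda(D_{m_l})\ge|D_{m_l}^+|/2\ge R\sqrt\epsilon$.

*Second stage.* Let $W_i$ be the largest norm of a partial sum of the terms $K_j\zeta_j'+O(K_j^2)$ over $(m_{l+i-1},m_{l+i}]$. We consider only those $i$ with $m_{l+i}\le N'$. By Doob's inequality, $W_i$ has conditional mean at most $C\sqrt\epsilon$, given the past at time $m_l$. Subtract these partial sums from $D_j$ and apply (3.11). As long as $\Lambda(D_{m_{l+i-1}})\ge0$, we get
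$$\Lambda(D_{m_{l+i}})\ge(1+\tfrac\kappa2)\Lambda(D_{m_{l+i-1}})-CW_i .$$

These constants do not depend on $l$. So we can fix $R$ such that $C\sum_i(1+\frac\kappa2)^{-i}W_i\le R\sqrt\epsilon/2$ with conditional probability at least $\frac12$. With probability at least $\pi_1/2$, induction then gives
$$\Lambda(D_{m_{l+i}})\ge(1+\tfrac\kappa2)^iR\sqrt\epsilon/2 .$$
This exceeds $1$ for some $i=O(\log(1/\epsilon))$, which lies within the window if $L$ is large. ∎

**Proof of (i).** Suppose $q_m\to0$. Fix $\delta>0$, take $L,r,\pi_0$ from Lemma 3.3, and take $\omega$ from Lemma 3.2(c).

Start from a large $N_0$. Put $\epsilon_i=K_{N_i+1}$ and $\rho_i=\epsilon_i^{1/8}$. Let $N_{i+1}$ be the first $m>N_i$ with
$$\tau_m-\tau_{N_i}\ge L\log(1/\epsilon_i)\qquad\text{or}\qquad K_{m+1}>2\epsilon_i .$$
Each $[N_i,N_{i+1}]$ is an $\epsilon_i$-window. If it is not full, then $\epsilon_{i+1}>2\epsilon_i$.

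Put $f_m=\mathbb EF_{p_m}(\mu_m)$. By Lemma 3.2, $f_m\le f_{N_i}+C\rho_i$ throughout the $i$th window. On a full window, Lemmas 3.2 and 3.3 give
$$f_{N_{i+1}}\le f_{N_i}-\omega\pi_0\,\mathbb P\big(F_{p_{N_i}}(\mu_{N_i})\ge\delta\big)+C\rho_i .$$
The probability here is at least $(f_{N_i}-\delta)_+/\max F$. So for some $c\in(0,1)$,
$$f_{N_{i+1}}-\delta\le(1-c)(f_{N_i}-\delta)+C\rho_i .$$

Since $K_m\to0$, infinitely many windows are full. Along a run of windows that are not full, $\rho_i$ grows geometrically. Its sum over the run is therefore at most a constant times its value on the next full window, which tends to zero. Hence $\limsup f_m\le\delta$.

By regularity, $F_p>0$ away from $p$. As $\delta$ was arbitrary, $\operatorname{dist}(\mu_m,p_m)\to0$ in probability. Lemma 3.1 gives $P_m\to0$.

Conversely, if $q_m\not\to0$, then $K_m\ge c$ along a subsequence. Let $d_0$ be the diameter of the manifold. We have $\operatorname{dist}(\mu_m,\mu_{m-1})=K_m\operatorname{dist}(Z_m,\mu_{m-1})$. By (2.3), each of the events
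$$\operatorname{dist}(\mu_m,\mu_{m-1})\le K_md_0/3,\qquad\operatorname{dist}(\mu_m,\mu_{m-1})\ge2K_md_0/3$$
has probability at least $c$ given $\mathcal F_{m-1}$. Whatever the value of $\operatorname{dist}(p_m,\mu_{m-1})$, one of them forces $\operatorname{dist}(\mu_m,p_m)\ge K_md_0/6$. This argument does not use regularity.

**Proof of (ii).** Choose $\varkappa'>\varkappa$ and $\lambda'<\lambda$ with $\gamma\varkappa'<\lambda'$. By Lemma 3.1,
$$s_j\le Cs_me^{\varkappa'(\tau_m-\tau_j)}\qquad(j\le m).$$
For large $m$, let $N$ be the last index with $\tau_m-\tau_N\ge(\gamma/\lambda')\log(1/s_m)$. The case $j=0$ of the bound shows that $N$ exists. The bound also gives $s_j\le Cs_m^{1-\gamma\varkappa'/\lambda'}$ on $[N,m]$. Hence $N\to\infty$, and $[N,m]$ is an $\epsilon$-window for a fixed $L$, with $\epsilon=Cs_m^{1-\gamma\varkappa'/\lambda'}$.

Let $V(x,p)$ be smooth, positive off the diagonal, and equal to $\operatorname{dist}^2(x,p)$ near it. Fix $r>0$ such that
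$$d_xV[\nabla F_p(x)]\ge2\lambda'V(x,p)\qquad\text{when }\operatorname{dist}(x,p)\le r .$$
For $\sigma>0$, let $H_j$ be the event that $\operatorname{dist}(\mu_i,p_i)\le r$ and $\sigma_{\min}(X_{t_i})\ge\sigma\sqrt{v_{t_i}}$ for all $i\in[N,j]$. Part (i) at time $N$, Lemma 3.2 and (3.5) give $\liminf\mathbb P(H_m)\ge1-C\sigma^2$.

Now condition only on the particle and the measurements up to time $t_{j-1}$. The increment of $X/\sqrt{v_{t_{j-1}}}$ is centred, with variance $h_j$ per coordinate. On $H_{j-1}$, Taylor's formula and (2.2) show that the conditional mean of a smooth function of $p_j$ differs from its value at $p_{j-1}$ by $O(h_j)$. Increments larger than $\sigma/2$ are covered because the function is bounded.

Combine this with (3.6) and (2.4). The numbers $e_j=\mathbb E[V(\mu_j,p_j);H_j]$ satisfy
$$e_j\le(1-2\lambda'K_j)e_{j-1}+C_\sigma(K_j^2+q_j).$$
Put $u_j=(s_j-s_{j-1})/s_j$, so that $u_j\ge-\varkappa'K_j$. Since $2\gamma\le1$, concavity and (3.7) give
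$$\begin{aligned}s_j^{2\gamma}-(1-2\lambda'K_j)s_{j-1}^{2\gamma}&\ge s_j^{2\gamma}\big[2\lambda'K_j+2\gamma u_j(1-2\lambda'K_j)\big]\\&\ge cs_j(K_j+|u_j|)\ \ge\ c(K_j^2+q_j).\end{aligned}$$
Comparing the two recursions yields
$$e_m\le C_\sigma's_m^{2\gamma}+Ce^{-2\lambda'(\tau_m-\tau_N)}=O(s_m^{2\gamma}).$$
Apply Markov's inequality and let $\sigma\to0$.

**Proof of (iii).** We may assume $a<2$. For each large $N$ put $\epsilon=N^{-a/3}$, and let $N'$ be the first index with $\tau_{N'}-\tau_N\ge1$. By Lemma 3.1, $[N,N']$ is an $\epsilon$-window.

We claim that, almost surely, the first condition in (3.9) holds for all large $N$. If $\nu^2t_m$ is bounded, then $X_{t_N}$ converges to a matrix of full rank, and the claim follows.

Otherwise we use a rate-of-escape estimate in the manner of Dvoretzky and Erdős [4]. Put $r_i=2^{i/2}/i^2$. If $\sigma_{\min}(X_t)\le r_i$ at some time in $[2^i,2^{i+1}]$, then with conditional probability at least $c$ it stays below $2r_i$ for a further time $r_i^2$. By (3.5) and $\beta(n-k+1)\ge3$, such a time exists with probability at most
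$$Cr_i^{-2}\int_{2^i}^{2^{i+2}}\mathbb P(\sigma_{\min}(X_t)\le2r_i)\,dt\le Ci^{-2}.$$
So eventually $\sigma_{\min}(X_t)\ge c\sqrt t/\log^2t$. As $\log t_N=O(\log N)$, the claim follows.

By Lemma 3.2 and Borel–Cantelli, almost surely all late windows are calm and satisfy (3.10). Put $\Phi_m=F_{p_m}(\mu_m)$. Take $\delta>0$ so small that $F_p$ has no critical value in $(0,3\delta]$.

Suppose $N$ is large and $\Phi_N\le2\delta$. Then $\Phi_m\le2\delta+o(1)$ on $[N,N']$. If $F(\mu_j)\le\delta$ somewhere in the window, then $\Phi_{N'}\le\delta+o(1)$. If not, then $g_j\ge c$ throughout, and $\Phi_{N'}\le2\delta-c^2+o(1)$. In both cases $\Phi_{N'}\le2\delta$, so the argument repeats from $N'$.

By (i), a subsequence of $\Phi_N$ tends to zero almost surely, so such a starting index exists. Hence $\limsup\Phi_m\le2\delta$ almost surely, for every small $\delta$.

**The linear innovation.** The symmetries in Section 3.1 give $\mathbb E\operatorname{pr}(p+\xi G)=\varrho p$ with $\varrho$ real. The point $\operatorname{pr}Y$ is the unique maximizer of $\langle Y,\cdot\rangle$ on $\mathrm{St}_{n,k}$. Therefore
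$$\langle\operatorname{pr}(\xi G+p)-\operatorname{pr}(\xi G-p),p\rangle\ge0,$$
with strict inequality for small $G$. The mean of the left side is $2k\varrho$, so $\varrho>0$.

The canonical gradient of $\langle z,\cdot\rangle$ at $x$ is $z-xz^*x$. So (3.6) holds for the innovation (2.5) with $F_p(x)=k-\langle p,x\rangle$. By the second observation in Section 3.1, this analytic function has $p$ as its only stable point, and $\lambda\ge1$.

The map $z\mapsto z-xz^*x$ is bounded and equivariant, and it is a local diffeomorphism into the tangent space at $z=x$. So the noise is again bounded and non-degenerate. These are the only properties used in the lemmas, in the "if" of (i), and in (ii) and (iii). ∎

*Remark.* Let $\nu=0$ and $q_m=0$, and suppose $F_p$ has a strict local minimum $x_*\ne p$. Since $\tau_m\to\infty$, measurements close enough to $x_*$ bring the original filter near $x_*$ at any sufficiently late time. By (2.3) this has positive probability. Lemma 3.2 does not use regularity, so the trapping argument in (iii) applies to a small component of a sublevel set around $x_*$. The filter then stays there with positive probability. Thus the conclusion of [7] also requires the absence of such minima.

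### 3.3. Proof of Proposition 2.4

As before, we take $A=0$.

**(a)** Suppose $h_m\ge c$ along a subsequence. Then $p_m=\operatorname{pr}(Y_m+G)$, where $Y_m=X_{t_{m-1}}/(\nu\sqrt{\Delta_m})$ is bounded in probability and $G$ is independent of the past. Choose $R$ with $\mathbb P(\|Y_m\|>R)\le\frac12$.

On $\{\|Y_m\|\le R\}$, (2.3) shows that the pair $(p_m,Z_m)$ has a bounded joint density given the past. Therefore
$$\mathbb P(\operatorname{dist}(\hat p_m,p_m)<r)\le\tfrac12+C\operatorname{Vol}B(\mu_0,r),$$
which is below $\frac34$ for small $r$.

**(b)** We use Le Cam's two-point method. Put $l=\lceil h_m^{-1/2}\rceil=o(m)$, so that $\nu^2(t_m-t_{m-l})\sim v_{t_m}h_m^{1/2}$. Fix a non-zero tangent vector $E$ at $I_{n,k}$. For $t\le t_m$ let
$$X_t'=X_t+h_m^{1/4}\sqrt{v_{t_m}}\;\frac{(t-t_{m-l})_+}{t_m-t_{m-l}}\,E,$$
with projections $p_j'$ and measurements $Z_j'$. Recall that if the relative entropies of laws $\mathbb Q_m$ with respect to $\mathbb P_m$ are bounded, then events with $\mathbb P_m$-probability tending to zero also have $\mathbb Q_m$-probability tending to zero.

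Suppose the error of $\hat p_m$ is $o_{\mathbb P}(h_m^{1/4})$. By the Cameron–Martin formula, $X'$ has bounded relative entropy with respect to $X$. Hence $\operatorname{dist}(\hat p_m(Z'),p_m')=o_{\mathbb P}(h_m^{1/4})$.

Given $X$, the relative entropy of $(Z_j)_{j\le m}$ with respect to $(Z_j')_{j\le m}$ is at most $\sum_j\|p_j-p_j'\|^2/(2\xi^2)$. By (2.2) and (3.5), this is $O_{\mathbb P}(lh_m^{1/2})=O_{\mathbb P}(1)$. So $\operatorname{dist}(\hat p_m(Z),p_m')=o_{\mathbb P}(h_m^{1/4})$ as well. It follows that $\operatorname{dist}(p_m,p_m')=o_{\mathbb P}(h_m^{1/4})$.

However, $X_{t_m}/\sqrt{v_{t_m}}$ converges in law to a non-degenerate Gaussian matrix $Y$. Thus $h_m^{-1/4}(p_m'-p_m)$ converges in law to $d\operatorname{pr}(Y)[E]$, which is non-zero for $Y$ near $I_{n,k}$. This is a contradiction.

**(c)** We first prove a matrix version of the close returns of planar Brownian motion to the origin, see Spitzer [13]. When $\beta(n-k+1)=2$, the function $\log\det X^*X$ is harmonic on matrices of full rank. In the complex case it equals $2\log|\det X|$. In the real case its Laplacian is $2(n-k-1)\operatorname{tr}(X^*X)^{-1}=0$.

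So $M_t=\log\det X_t^*X_t$ is a time-changed Brownian motion. In particular it cannot tend to $-\infty$, and the rank never drops. By (3.5) and Borel–Cantelli along $t=2^i$, eventually $\max_{s\le t}M_s\ge c\log t$.

From a new maximum $z>0$, Brownian motion reaches $-2Rz$ before $2z$ with probability $1/(2R+2)$. Hence $\liminf M_t/\max_{s\le t}M_s=-\infty$. Consequently, for every $R$, almost surely $\sigma_{\min}(X_t)\le t^{-R}$ at arbitrarily late times.

Take $R$ large and stop at such a time, lying in $(t_{m-1},t_m]$. With conditional probability at least $c$, some unit vector $a$ satisfies $\|X_{t_m}a\|\le\nu\sqrt{\Delta_{m+1}}$. Given this, the Gaussian vector $y=X_{t_{m+1}}a$ satisfies $\langle p_ma,y\rangle\le-\|y\|/2$ with probability at least $c$. The polar decomposition always gives $\langle p_{m+1}a,y\rangle\ge0$. On this event, therefore, $\|p_{m+1}-p_m\|\ge\frac12$.

By Lévy's zero–one law, such jumps occur infinitely often almost surely. Since $\operatorname{dist}(\mu_{m+1},\mu_m)=O(K_{m+1})\to0$, the error cannot tend to zero. ∎

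## 4. Speed of convergence

In the examples below, either $(n,k,\xi)$ is regular or the linear innovation is used. The matrix $A$ is arbitrary.

**No diffusion.** If $\nu=0$ and $q_m=0$, then (3.8) gives $P_m\sim\xi^2/m$, and $\varkappa=1$. The filter converges almost surely. Its error is $O_{\mathbb P}(m^{-1/2})$ if $\lambda>\frac12$, and otherwise $O_{\mathbb P}(m^{-\gamma})$ for every $\gamma<\lambda$. By Proposition 2.2, the exponent for the original filter deteriorates as $n\xi^2$ grows. This is consistent with the slower convergence reported in the simulations of [7]. The linear innovation always gives $O_{\mathbb P}(m^{-1/2})$.

**Increasingly frequent measurements.** Let $\nu>0$ and $\Delta_m\sim cm^{-a}$ with $0<a<2$. By Lemma 3.1, the original filter has $P_m\sim\xi\nu\sqrt{\Delta_m}$ and $\varkappa=0$. Its error is therefore $O_{\mathbb P}(m^{-a/4})$. For $a>1$ the time horizon is finite, and Proposition 2.4(b) shows that no estimator has an error of smaller order.

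**Equally spaced measurements.** Let $\nu>0$ and $t_m=m$. The original filter does not converge, for any $(n,k,\xi)$. The rescaled filter has $q_m=h_m\sim1/m$, and its error is $O_{\mathbb P}(m^{-1/4})$. A fourth root of this kind is familiar from Euclidean tracking [2], and Proposition 2.4(b) shows that it is optimal here. By Theorem 2.3(iii) and Proposition 2.4(c), the convergence is almost sure if and only if $\beta(n-k+1)\ge3$.
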